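\documentclass[11pt]{amsart}
\usepackage{amssymb, natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rt}{\mathsf{r}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Overlapping evidence]{Overlapping evidence\\ and the measurement of utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A plan specifies which alternative is chosen from a fixed, finite menu in each evidential state. Borhani and Green asked when a plan can be rationalized by conditional expected utility. This article asks what a rationalizable plan reveals about the utilities. If the evidential structure is a finite tree, then what is revealed in each state is exactly a partial order of the alternatives. Suppose instead that a finite structure that is not a tree is repeated, and that there are at least three alternatives. Then, for every non-constant vector of utilities, some rationalizable plan forces the conditional expected utilities in one evidential state to lie within $\eps$ of that vector, after normalization of origin and scale. The number of repetitions needed is of order $\log\log(1/\eps)$. Under the same assumptions, no sentence of monadic second-order logic characterizes the rationalizable plans on the repeated structures, even among plans that are rationalizable on every proper submenu.
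\end{abstract}

\maketitle

\section{Introduction}

Cardinal utility is ordinarily measured by varying the objects of choice. An agent is offered lotteries at different odds or, as in \citet{Savage}, bets on finer and finer events. The theory of evidence-based choice of \citet{BG} has no such resources. There is one finite menu, and only the agent's evidence varies. An observer knows which evidential states are more specific than which others, and knows the agent's \emph{plan}, that is, the alternative chosen in each of them. Probabilities are not observed, and utilities may depend arbitrarily on the state of the world.

Borhani and Green prove that, if the evidential states form a countably branching tree, then a version of the sure-thing principle characterizes the plans that maximize subjective conditional expected utility (SCEU). They show by examples that three versions of the principle fail to do so in general. They expressly make no claim that a rationalization is unique, and it might be expected that data so meager could determine nothing numerical.

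Two questions are studied here. (a) What does an SCEU-rational plan reveal about the agent's conditional expected utilities? (b) Could some better axiom do, for evidence that is not a tree, what the sure-thing principle does for trees? The answer to the first question supplies the answer to the second. Both turn on whether two evidential states \emph{overlap}, that is, are compatible although neither is more specific than the other. A finite evidential structure is a tree exactly when it has no overlap. All structures considered here are finite.

Question (a) is the subject of sections \ref{sec:choice}--\ref{sec:measure}. On a tree, the vectors of conditional expected utilities that are compatible with a rational plan, in a given evidential state, are all of the vectors that respect some partial order (proposition \ref{prp:tree}). Now take any structure that has an overlap, regard it as one round of an inquiry, and let the inquiry be repeated. Assume that there are at least three alternatives. Then any strict prior preference between two lotteries with rational probabilities is revealed by some plan, although no lottery is ever offered (proposition \ref{prp:reveal}). Moreover, for any prescribed cardinal utilities, a single plan determines them to within $\eps$ in one evidential state (proposition \ref{prp:measure}). The number of rounds that is sufficient for this, and also necessary, is of order $\log\log(1/\eps)$ (propositions \ref{prp:measure} and \ref{prp:lower}). Thus there is no intermediate case. A repeated inquiry either confines every plan to ordinal information, or else permits measurement of unlimited precision.

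Question (b) is answered in section \ref{sec:axiom}, for a broad class of axioms. Fix any structure that has an overlap, and a menu of at least three alternatives. No sentence that quantifies over evidential states and sets of evidential states characterizes SCEU rationality on the repetitions of that structure. This remains so if rationality on every proper submenu is granted in advance (proposition \ref{prp:axiom}).\footnote{Each of Borhani and Green's three consistency conditions is such a sentence. Their counterexamples refute particular conditions on particular structures. Proposition \ref{prp:axiom} applies to every such sentence and to the repetitions of every non-tree.} Section \ref{sec:remarks} discusses antecedent research and the scope of the results.

The measurement results assert that informative plans exist. They do not assert that every plan is informative. Their significance is that the simplicity of the theory for trees, and the absence from it of anything cardinal, are both lost as soon as a single overlap is allowed to recur.

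\section{Evidence}

\subsection{Finite evidential structures}

An \emph{evidential structure}, or \emph{e-structure}, is a separative partial order with a least specific element and at least one other element. Its elements are \emph{e-states}. By \citet[proposition 1]{BG}, a finite e-structure is isomorphic to a family, $\X$, of non-empty subsets of a finite set, $\Lambda$, that contains $\Lambda$ and all singletons, where $|\Lambda|\ge2$. That description will be used throughout. A smaller set is a more specific e-state, and is said to be \emph{below} a larger one. The \emph{root} is $\rt=\Lambda$. The elements of $\Lambda$, identified with their singletons, are the \emph{leaves}.

E-states $x$ and $y$ \emph{overlap} iff $x\setminus y$, $x\cap y$, and $y\setminus x$ are all non-empty. $\X$ is a \emph{tree} iff no two of its e-states overlap.

\begin{example}\label{ex:coins}
Suppose that $N$ coins are tossed, and that the agent is given lower bounds on the numbers of heads and of tails. The leaves are the possible numbers of heads, $0,\dots,N$, and the e-states are the intervals of that set. The case $N=2$ is example 1 of \citet{BG}. Its only overlapping e-states are $\{0,1\}$ and $\{1,2\}$.
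\end{example}

\subsection{Repeating an inquiry}

Suppose that the inquiry described by $\X$ is conducted $n$ times, each round beginning when the preceding one has reached a leaf. The resulting e-structure, $\X_n$, has $\Lambda^n$ as its set of leaves. Its e-states are the sets
\begin{equation}
\{\sigma\}\times x\times\Lambda^{n-j-1}\qquad(0\le j<n,\ \sigma\in\Lambda^j,\ x\in\X).
\end{equation}
For $\sigma\in\Lambda^j$, the e-state $\{\sigma\}\times\Lambda^{n-j}$ is an \emph{outcome of round $j$}. The e-states weakly below it form a copy of $\X_{n-j}$. By convention, $\X_0$ consists of a single e-state. For $n\ge1$, $\X_n$ is a tree if, and only if, $\X$ is one. No probabilistic relation among the rounds is assumed.

\section{Evidence-based choice}\label{sec:choice}

\subsection{Plans, valuations, and identified sets}

Let $A$ be a set of $k\ge2$ alternatives. A \emph{plan} is a function $\zeta\colon\X\to A$. For finite $\X$, an embedding in Borhani and Green's sense amounts to a partition of a sample space into non-empty events indexed by the leaves, each e-state being assigned the union of the events of its leaves. A plan is \emph{SCEU rational} (or just \emph{rational}) iff there are an embedding, a probability measure, and bounded measurable utility functions $u_a$, such that $\zeta(x)$ is the unique maximizer of the integral of $u_a$ over the event of $x$, for every $x$.

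The unit vectors of $\R^A$ are denoted by $e_a$. Define
\begin{equation}
K_a=\{v\in\R^A\mid v_a>v_b\text{ for all }b\ne a\}.
\end{equation}
A vector is \emph{decisive} iff it belongs to some $K_a$. A \emph{valuation} is a function $U\colon\Lambda\to\R^A$, extended to sets by $U(x)=\sum_{z\in x}U(z)$. It \emph{rationalizes} $\zeta$ iff $U(x)\in K_{\zeta(x)}$ for every e-state $x$. The \emph{identified set} of $\zeta$ at $x$ is
\begin{equation}
I(\zeta,x)=\{U(x)\mid U\text{ rationalizes }\zeta\}.
\end{equation}

\begin{lemma}
A plan is rational if, and only if, some valuation rationalizes it. The set $I(\zeta,x)$ consists of the vectors of conditional expected utilities at $x$ that occur in SCEU rationalizations of $\zeta$. It is open and convex, and is invariant under positive scaling and under addition of constant vectors.
\end{lemma}

\begin{proof}
Given an SCEU rationalization, let $U(z)_a$ be the integral of $u_a$ over the event of $z$. Then $U$ rationalizes $\zeta$, as do its positive multiples, and the vector of conditional expected utilities at $x$ is a positive multiple of $U(x)$. Conversely, given $U$ and $x$, take the uniform measure on $\Lambda$ and $u_a(z)=|x|\,U(z)_a$. The last assertion holds because the rationalizing valuations are defined by finitely many strict, homogeneous, linear inequalities in utility differences, and $U\mapsto U(x)$ is linear and surjective.
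\end{proof}

The \emph{normalization} of a non-constant vector, $v$, is the vector, $\hat v$, with coordinates $(v_a-\min v)/(\max v-\min v)$. A vector is \emph{normalized} iff its minimum is $0$ and its maximum is $1$. Plan $\zeta$ \emph{measures} a normalized vector, $w$, \emph{within $\eps$ at $x$} iff
\begin{equation}
\zeta\text{ is rational, and }\ \|\hat v-w\|_\infty<\eps\ \text{ for all }v\in I(\zeta,x).
\end{equation}

\subsection{A tree plan reveals only ordinal information}

\begin{proposition}\label{prp:tree}
Let $\zeta$ be a rational plan on a finite tree. For every e-state, $x$, there is a strict partial order, $\succ_x$, on $A$ such that
\begin{equation}\label{eq:order}
I(\zeta,x)=\{v\mid v_a>v_b\text{ whenever }a\succ_xb\}.
\end{equation}
In particular, if $k\ge3$ and $\eps<1/2$, then $\zeta$ measures no vector within $\eps$ at any e-state.
\end{proposition}

\begin{proof}
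Clearly $K_a+K_a=K_a$. If $a\ne b$, then $K_a+K_b=\R^A$, since $M(e_a-e_b)\in K_a$ and $v-M(e_a-e_b)\in K_b$ for large $M$. The \emph{children} of a non-leaf, $x$, are the maximal e-states strictly below it. There are at least two of them, and they partition $x$. The sum of the cones $K_{\zeta(y)}$ over the children is therefore $\R^A$, unless all children have the same choice. In that case, rationality implies that the sum is $K_{\zeta(x)}$. By induction from the leaves, every vector in $K_{\zeta(x)}$ is the value at $x$ of a valuation that rationalizes the part of $\zeta$ weakly below $x$.

Thus $I(\zeta,\rt)=K_{\zeta(\rt)}$. Changing a valuation within $x$, while preserving $U(x)$, affects no e-state that is not strictly below $x$. So, if $y$ is a child of $x$, and $y'$ ranges over the other children, then
\begin{equation}
I(\zeta,y)=K_{\zeta(y)}\cap\Bigl(I(\zeta,x)-\sum_{y'}K_{\zeta(y')}\Bigr).
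\end{equation}
Assume \eqref{eq:order} for $x$. If the sum is $\R^A$, then $I(\zeta,y)=K_{\zeta(y)}$. Otherwise the sum is some $K_d$, and it will be shown that
\begin{equation}
I(\zeta,x)-K_d=\{v\mid v_a>v_d\text{ whenever }a\succ_xd\}.
\end{equation}
The left side is plainly included in the right. Given $v$ in the right side, take $q\in I(\zeta,x)$. Put $q'_a=\delta(q_a-q_d)$ if $a=d$ or $a\succ_xd$, and $q'_a=q_a-M$ otherwise. For small $\delta>0$ and large $M$, $q'$ respects $\succ_x$ and $q'-v\in K_d$, as required.

In either case, $I(\zeta,y)$ is a non-empty set defined by inequalities $v_a>v_b$. Their transitive closure is the required order. Finally, among the vectors that respect a linear extension of $\succ_x$, the normalized utility of the second-best alternative takes every value in $(0,1)$ if $k\ge3$.
\end{proof}

\subsection{An overlap can reveal cardinal information}

\begin{example}\label{ex:half}
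Let $\X$ be the two-coin structure, with $x=\{0,1\}$ and $y=\{1,2\}$. Let $A=\{a,b,c\}$, and write coordinates in that order. Consider the plan that chooses $a$ at $x$ and $y$, $b$ at leaf $1$, and $c$ elsewhere. Since $U(\rt)=U(x)+U(y)-U(1)$, every rationalization ranks $c$ above $a$ above $b$ at the root. For every $M>4$, the plan is rationalized by $U(0)=U(2)=(2,0,M)$ and $U(1)=(0,1,-M)$, for which $U(\rt)=(4,1,M)$. So the ranking is exactly what is revealed.

Now consider $\X_2$. In the second round, use permuted copies of that plan to reveal the ranking $a,c,b$ at outcomes $0$ and $2$ of the first round, and the ranking $b,c,a$ at outcome $1$. Choose $a$ at $x$, $y$, and $\rt$. This plan is rational, with $U(0)=U(2)=(20,0,2)$ and $U(1)=(0,10,1)$. Then $U(\rt)=(40,10,5)$, so the ranking $a,b,c$ is possible at the root. However, for any valuation,
\begin{multline*}
(e_a+e_c-2e_b)\cdot U(\rt)=(e_c-e_b)\cdot\bigl(U(0)+U(2)\bigr)\\
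+(e_c-e_a)\cdot U(1)+(e_a-e_b)\cdot\bigl(U(x)+U(y)\bigr).
\end{multline*}
Each term on the right is positive in every rationalization. Although $b$ may be better than $c$ at the root, it must be worse than an even lottery between $a$ and $c$.
\end{example}

\section{Revealing preferences between lotteries}\label{sec:reveal}

\subsection{Every rational comparison can be revealed}

In this section, $\X$ is a finite e-structure that is not a tree, and $k\ge3$. Logarithms are to base 2 throughout the article.

A \emph{comparison} is a vector $g\in\R^A$ with $\sum_ag_a=0$, regarded also as the linear function $g(v)=\sum_ag_av_a$. A non-zero comparison is a positive multiple of the difference between two lotteries. Let $D_a$ be the set of comparisons, $f$, such that $f_b\le0$ for all $b\ne a$. The non-zero members of $D_a$ are positive on $K_a$. They express what is directly revealed by the choice of $a$.

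\begin{proposition}\label{prp:reveal}
Let $\X$ be a finite non-tree and $k\ge3$. There is a constant, $C$, depending only on $k$, with the following property. Let $g$ be a comparison with integer entries of absolute value at most $N$, where $N\ge2$, and let $n\ge2\log\log N+C$. Then, for every decisive $v$ with $g(v)>0$, there is a plan, $\zeta$, on $\X_n$ such that $v\in I(\zeta,\rt)$ and $g$ is positive on $I(\zeta,\rt)$.
\end{proposition}

Five lemmas prepare for the proof. Lemma \ref{lem:basic} collects constructions that do not need an overlap. Lemmas \ref{lem:overlap} and \ref{lem:tie} generalize example \ref{ex:half}. Lemmas \ref{lem:two} and \ref{lem:three} treat comparisons that involve two and three alternatives. The latter is proved by making an overlap add and multiply odds.\footnote{The idea of performing arithmetic by a fixed configuration of linear relations comes from von Staudt's constructions in projective geometry. Cf.\ \citet{RG}. The additional difficulty here is that the only constraints available are strict inequalities asserting that one alternative is best.}

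Some notation is needed. A plan \emph{reveals} a finite set, $G$, of comparisons iff it is rational and each $g\in G$ is non-negative on its identified set at the root. Since that set is open, each non-zero $g\in G$ is then positive on it. Define
\begin{equation}
\begin{aligned}
V_n(G)&=\bigcup\{I(\zeta,\rt)\mid\zeta\text{ is a plan on }\X_n\text{ that reveals }G\},\\
W_n(G)&=\text{the closure of }V_n(G),\\
H(G)&=\{v\mid g(v)\ge0\text{ for all }g\in G\}.
\end{aligned}
\end{equation}
Call $G$ \emph{$n$-full} iff $W_n(G)=H(G)$. Braces are omitted when $G$ is a singleton. The set $V_n(G)$ is open, is invariant under positive scaling and addition of constants, and is unchanged if members of $G$ are multiplied by positive numbers. If $G\subseteq D_a$, then the constant plan shows that $K_a\subseteq V_n(G)$. In particular, the zero comparison is $n$-full for every $n$.

\subsection{Grafting plans}

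Let $\Y$ be a finite e-structure. Suppose that, for each leaf, $z$, a plan, $\zeta_z$, on another structure and a vector $v^z\in I(\zeta_z,\rt)$ are given. Form a larger e-structure by identifying the root of the structure of $\zeta_z$ with $z$. If $\sum_{z\in x}v^z$ is decisive for every $x\in\Y$, then define the \emph{grafted plan} to choose the best alternative for that sum at $x$, and to follow $\zeta_z$ below $z$. The grafted plan is rationalized by a valuation with $U(z)=v^z$. Conversely, each of its rationalizations restricts to a rationalization of every $\zeta_z$.

If it is only known that $v^z\in W_n(G_z)$, then an arbitrarily small perturbation places each $v^z$ in the open set $V_n(G_z)$ and makes all of the sums decisive. Plans that reveal the sets $G_z$ can then be grafted. This perturbation will be understood below. To \emph{give} a vector to a set of leaves will mean to divide it equally among them.

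\begin{lemma}\label{lem:basic}
For comparisons $f$, $g$, and $h$, the following assertions hold.
\begin{enumerate}
\item[(a)] $V_n(G)\subseteq V_{n+1}(G)$.
\item[(b)] $W_n(g)+W_n(g)\subseteq W_{n+1}(g)$.
\item[(c)] If $h\ne0$ is $n$-full, $h_a\ge0$, and $f\in D_a$, then $H(h)\cap\overline{K_a}\subseteq W_n(h+f)$. In particular, $V_n(h+f)\ne\emptyset$.
\item[(d)] If $g$ is $n$-full, then $V_{n+1}(g)$ contains every decisive $v$ with $g(v)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Continue the choice made at each leaf throughout an additional round. The identified set at the root is unchanged.

(b) Give one of the two vectors to one leaf of $\X$, give the other to the remaining leaves, and graft plans that reveal $g$. The grafted plan reveals $g$.

(c) A plan that has a vector of $K_a$ in its identified set at the root chooses $a$ there. Hence $V_n(h)\cap K_a\subseteq V_n(h+f)$. Since $V_n(h)$ is dense in the open set $K_a\cap\{h>0\}$, that set is included in $W_n(h+f)$. It contains $u=2e_a+\sum_{h_b>0}e_b$, and therefore contains $v+\delta u$ for all $v\in H(h)\cap\overline{K_a}$ and $\delta>0$.

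(d) Consider the affine space of families $(v^z)_{z\in\Lambda}$ that have sum $v$. Summation over any non-empty, proper subset of $\Lambda$ maps this space onto $\R^A$. So, in the non-empty open subset where every $g(v^z)>0$, it holds on an open dense set that all $v^z\in V_n(g)$ and that all of these sums are decisive. Graft at such a family.
\end{proof}

\subsection{What an overlap contributes}

\begin{lemma}\label{lem:overlap}
\textup{(a)} Let $f\in D_a$, $f'\in D_{a'}$, and $g=h+f+f'$, with $V_n(g)\ne\emptyset$. Suppose that
\begin{equation}
\begin{gathered}
v^1\in W_n(h+f'),\qquad v^2\in W_n(h),\qquad v^3\in W_n(h+f),\\
v^1+v^2\in K_a,\qquad v^2+v^3\in K_{a'}.
\end{gathered}
\end{equation}
Then $v^1+v^2+v^3\in W_{n+1}(g)$.

\textup{(b)} If $G$ and $G'$ are $n$-full subsets of the same $D_a$, then $G\cup G'$ is $(n+1)$-full.
\end{lemma}

\begin{proof}
Let $x$ and $y$ overlap in $\X$. Put $Z_1=x\setminus y$, $Z_2=x\cap y$, $Z_3=y\setminus x$, and $Z_4=\Lambda\setminus(x\cup y)$. Only $Z_4$ can be empty, in which case it is ignored.

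(a) Give $v^1$, $v^2$, and $v^3$ to $Z_1$, $Z_2$, and $Z_3$, and give an arbitrarily small vector of $V_n(g)$ to $Z_4$. On the leaves of these four sets, graft plans that reveal $h+f'$, $h$, $h+f$, and $g$ respectively. The grafted plan chooses $a$ at $x$ and $a'$ at $y$. Its identified set at the root contains a vector as near as desired to $v^1+v^2+v^3$. Every valuation satisfies
\begin{multline}
g(U(\rt))=(h+f')(U(Z_1))+h(U(Z_2))+(h+f)(U(Z_3))\\
+g(U(Z_4))+f(U(x))+f'(U(y)).
\end{multline}
If $U$ rationalizes the grafted plan, then every term on the right is non-negative. So that plan reveals $g$.

(b) Let $v\in H(G\cup G')$ and $\delta>0$. Then $v+\delta e_a\in H(G\cup G')$. Give this vector to each of $Z_1$ and $Z_3$, give $-v$ to $Z_2$, and give $\delta e_a$ to $Z_4$. Graft plans that reveal $G$ on $Z_1$, plans that reveal $G'$ on $Z_3$, and constant plans elsewhere. The grafted plan chooses $a$ at $x$, at $y$, and at the leaves in $Z_4$. It reveals both $G$ and $G'$, because
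\[
U(\rt)=U(Z_1)+U(y)+U(Z_4)=U(Z_3)+U(x)+U(Z_4).
\]
Letting $\delta$ tend to zero shows that $v\in W_{n+1}(G\cup G')$.
\end{proof}

The next lemma is a limiting case, in which all alternatives but one are tied at each of the overlapping e-states. Call a comparison, $g$, \emph{$n$-settled at $v$} iff $g(v)=0$ and $W_n(g)$ includes a neighborhood of $v$ in the kernel of $g$. An $n$-full comparison is $n$-settled at every point of its kernel.

\begin{lemma}\label{lem:tie}
Let $d$ and $d'$ be alternatives, possibly equal. Let $f\in D_a$ for some $a\ne d$, let $f'\in D_{a'}$ for some $a'\ne d'$, and let $g=h+f+f'$. Suppose that $V_n(g)\ne\emptyset$, $(h+f')_d\ne0$, and $(h+f)_{d'}\ne0$. Given $v$ and numbers $\xi,\xi'>0$, put
\begin{equation}\label{eq:three}
v^1=v+\xi'e_{d'},\qquad v^2=-v-\xi e_d-\xi'e_{d'},\qquad v^3=v+\xi e_d.
\end{equation}
If $h+f'$, $h$, and $h+f$ are $n$-settled at $v^1$, $v^2$, and $v^3$ respectively, then $v\in W_{n+1}(g)$.
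\end{lemma}

\begin{proof}
Note that $v^1+v^2=-\xi e_d$, $v^2+v^3=-\xi'e_{d'}$, and $v^1+v^2+v^3=v$. Choose $\theta$ so that $e_a+\theta e_d$ is in the kernel of $h+f'$. For small $\delta>0$, the vector $v^1+\delta(e_a+\theta e_d)$ belongs to $W_n(h+f')$. Its sum with $v^2$ is $\delta e_a-(\xi-\delta\theta)e_d$, which is in $K_a$. Perturb $v^3$ in the same way, apply lemma \ref{lem:overlap}(a), and let $\delta$ tend to zero.
\end{proof}

\subsection{Comparisons among two or three alternatives}

The \emph{support} of a comparison is the set of alternatives at which its entry is not zero.

\begin{lemma}\label{lem:two}
A comparison with support of size two is $1$-full. If $g$ has support of size three, then $V_1(g)\ne\emptyset$.
\end{lemma}

\begin{proof}
Let $v_a>v_b$. Choose $u\in K_b$ with $v+u\in K_a$, by taking $u_b=0$, $u_a=(v_b-v_a)/2$, and the other coordinates very negative. Apply lemma \ref{lem:overlap}(a) with $n=0$, $f=f'=-h=e_a-e_b$, $v^2=u$, and $v^1=v^3=(v-u)/2$. It yields $v\in W_1(e_a-e_b)$, which proves the first assertion.

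A comparison with support of size three either belongs to some $D_a$, or else has the form $p(e_a-e_b)+q(e_c-e_b)$ with $p,q>0$. In the latter case, apply lemma \ref{lem:basic}(c) with $h=q(e_c-e_b)$.
\end{proof}

\begin{lemma}\label{lem:three}
A comparison with support of size three, and with integer entries of absolute value at most $2^{2^j}$, is $(2j+9)$-full.
\end{lemma}

\begin{proof}
Fix distinct $a$, $b$, and $c$, and put $\phi=e_a-e_b$ and $\psi=e_c-e_b$. Call $(\phi(v),\psi(v))$ the \emph{pair} of $v$. For $(\alpha,\gamma)\ne(0,0)$, let $[\alpha,\gamma]$ be the set of vectors whose pair is a positive multiple of $(\alpha,\gamma)$. It is a relatively open half of the kernel of $\alpha\psi-\gamma\phi$. Call it \emph{$n$-good} iff it is included in $W_n(g)$ for every non-zero multiple, $g$, of $\alpha\psi-\gamma\phi$. Each such $g$ is then $n$-settled at each point of $[\alpha,\gamma]$.

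Interchanging $a$ and $c$ in all plans shows that $[\alpha,\gamma]$ is $n$-good iff $[\gamma,\alpha]$ is. By lemma \ref{lem:two}, $[1,0]$, $[-1,0]$, and $[-1,-1]$ are $1$-good. Two rules will now be established for $n\ge1$. In both, lemma \ref{lem:two} supplies the hypothesis of lemma \ref{lem:tie} that $V_n(g)\ne\emptyset$.

\smallskip
\emph{Addition rule.} Let $\alpha=\pm1$, and let $s,t,u\ge0$ with $s+u>0$ and $t+u>0$. If $[\alpha,-s]$, $[-\alpha,-u]$, and $[\alpha,-t]$ are $n$-good, then $[\alpha,-(s+t+u)]$ is $(n+1)$-good.

By scaling, it suffices to consider $v$ with pair $(\alpha,-(s+t+u))$. In lemma \ref{lem:tie}, take $d=d'=c$ and
\[
\xi=s+u,\quad\xi'=t+u,\quad h=\alpha\psi-u\phi,\quad f=(t+u)\phi,\quad f'=(s+u)\phi.
\]
The vectors \eqref{eq:three} have pairs $(\alpha,-s)$, $(-\alpha,-u)$, and $(\alpha,-t)$. The comparisons $h+f'=\alpha\psi+s\phi$, $h$, and $h+f=\alpha\psi+t\phi$ are $n$-settled at them, and have entry $\alpha\ne0$ at $c$. A multiple of $\phi$ is in $D_a$ or in $D_b$. So $v\in W_{n+1}(g)$ for $g=\alpha\psi+(s+t+u)\phi$. Reversing the signs of $h$, $f$, and $f'$ gives the same conclusion for $-g$.

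\smallskip
\emph{Multiplication rule.} Let $t>1$ and $st>1$. If $[1,-s]$, $[-1,1/t]$, and $[1,-1]$ are $n$-good, then $[1,-st]$ is $(n+1)$-good.

Consider $v$ with pair $(1/t,-s)$. In lemma \ref{lem:tie}, take $d=c$, $d'=a$, and
\[
\xi=s-\tfrac1t,\quad\xi'=1-\tfrac1t,\quad h=\phi+t\psi,\quad f=(t-1)\phi,\quad f'=(\tfrac1s-t)\psi.
\]
The vectors \eqref{eq:three} have pairs $(1,-s)$, $(-1,1/t)$, and $(1/t,-1/t)$. The comparisons $h+f'=\phi+\psi/s$, $h$, and $h+f=t(\phi+\psi)$ are $n$-settled at them, and have non-zero entries at $a$ and $c$. A multiple of $\phi$ is in $D_a$ or $D_b$, and a multiple of $\psi$ is in $D_c$ or $D_b$. So $v\in W_{n+1}(g)$ for $g=t\phi+\psi/s$. Again, the signs can be reversed.

\smallskip
Let $T_n$ be the set of $t\ge0$ such that $[1,-t]$ is $n$-good. These sets increase with $n$, and $0\in T_1$. The addition rule with $s=t=0$ permits the sign of the first coordinate of $[\pm1,-u]$ to be reversed in one round, for $u>0$. Applied to $[-1,-1]$, this shows that $1\in T_2$. For $n\ge2$ and $s,t\in T_n$,
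\begin{align}
s+t&\in T_{n+1},\label{eq:sum}\\
1/t&\in T_{n+2}\quad\text{if }t>0,\label{eq:inv}\\
st&\in T_{n+1}\quad\text{if }t>1\text{ and }st>1.\label{eq:prod}
\end{align}
Here \eqref{eq:sum} is trivial if $st=0$, and is otherwise the addition rule with $\alpha=1$ and $u=0$. For \eqref{eq:inv}, pass from $[1,-t]$ to $[-1,-t]$, interchange coordinates to obtain $[-t,-1]=[-1,-1/t]$, and pass to $[1,-1/t]$. For \eqref{eq:prod}, note that $[-1,1/t]=[-t,1]$ is obtained from $[1,-t]$ by interchange.

The integers $0$, $1$, and $2$ are in $T_3$. Every integer from $0$ to $B^2$ has the form $sB+t$, with integers $0\le s,t\le B$. By \eqref{eq:sum}, \eqref{eq:prod}, and induction, the integers from $0$ to $2^{2^j}$ are in $T_{2j+3}$. If $p>q\ge1$ are two of them, then successively $1/q\in T_{2j+5}$, $p/q\in T_{2j+6}$, and $q/p\in T_{2j+8}$.

For a suitable choice of $a$, $b$, and $c$, the comparison in the lemma is $g=\pm(p\phi+q\psi)$, with integers $1\le p,q\le2^{2^j}$. Its kernel is the closure of $[q,-p]\cup[-q,p]$, and both halves have been shown to be $(2j+8)$-good. So $W_{2j+8}(g)$ includes the kernel. By lemma \ref{lem:two}, it also includes a ray on which $g$ is positive. Lemma \ref{lem:basic}(b) completes the proof.
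\end{proof}

\subsection{Comparisons among any number of alternatives}

\begin{proof}[Proof of proposition \ref{prp:reveal}]
Consider comparisons with integer entries bounded by $N$. By lemmas \ref{lem:two} and \ref{lem:three}, those with support of size at most three are $(2\lceil\log\log N\rceil+9)$-full. Let $s\ge4$, and suppose that those with support of size less than $s$ are $n$-full. It will be shown that those with support of size $s$ are $(n+k^2+1)$-full. Induction on $s$ and lemma \ref{lem:basic}(a,d) then prove the proposition.

Let $g$ have support of size $s$. Put $P=\{c\mid g_c>0\}$ and $Q=\{b\mid g_b<0\}$. Call the following vectors \emph{generators}:
\begin{equation}
r^{cb}=g_be_c-g_ce_b\quad(c\in P,\ b\in Q),\qquad\qquad-e_i\quad(g_i=0).
\end{equation}
They lie in the kernel of $g$ and have no positive coordinate. Every $v$ in the kernel is a constant vector plus a non-negative combination of generators. Indeed, subtract a constant so that all coordinates of $v$ are negative, and put $S=\sum_Pg_c|v_c|=\sum_Q|g_b||v_b|$. Then $v$ agrees on $P\cup Q$ with $\sum_{c,b}(|v_c||v_b|/S)\,r^{cb}$.

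There are fewer than $k^2$ generators. So, if $W_{n+1}(g)$ contains all of them, and hence also some vector on which $g$ is positive, then $g$ is $(n+k^2)$-full by lemma \ref{lem:basic}(b).

First, suppose that $|P|\ge2$ and $|Q|\ge2$. A generator, $v$, vanishes at some $a\in P$ and at some $b\in Q$. Put $f=\min(g_a,-g_b)(e_a-e_b)$ and $h=g-f$. Then $h$ is non-zero, has entries bounded by $N$, and has smaller support than $g$. Also $h_a\ge0$, $h(v)=0$, and $v\in\overline{K_a}$. By lemma \ref{lem:basic}(c), $v\in W_n(g)$.

Second, suppose that $Q=\{b\}$, so that $|P|\ge3$. Given $c\in P$, choose distinct $a$ and $a'$ in $P\setminus\{c\}$, and put
\[
f=g_a(e_a-e_b),\qquad f'=g_{a'}(e_{a'}-e_b),\qquad h=g-f-f'.
\]
The comparisons $h+f'$, $h$, and $h+f$ are $n$-full by the induction hypothesis, and each has entry $g_c$ at $c$. Lemma \ref{lem:basic}(c), applied to $h+f'$ and $f$, shows that $V_n(g)\ne\emptyset$. Suppose that $g(v)=0$, $f(v)>0$, and $f'(v)>0$. In lemma \ref{lem:tie}, take $d=d'=c$, $\xi=f'(v)/g_c$, and $\xi'=f(v)/g_c$. Then
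\begin{gather*}
(h+f')(v^1)=-f(v)+\xi'g_c=0,\qquad(h+f)(v^3)=-f'(v)+\xi g_c=0,\\
h(v^2)=f(v)+f'(v)-(\xi+\xi')g_c=0.
\end{gather*}
Hence $v\in W_{n+1}(g)$. This applies to $v=r^{cb}$, and to $v=-e_i+\delta r^{cb}$ when $g_i=0$ and $\delta>0$. Since $W_{n+1}(g)$ is closed, it contains every generator.

Finally, suppose that $P=\{a\}$. Then $g\in D_a$, and $-g$ is $(n+k^2)$-full by the second case. For $v\in H(g)$, apply lemma \ref{lem:overlap}(a) with $f=f'=-h=g$, $v^2=-v$, and $v^1=v^3=v+\delta e_a$. It yields $v+2\delta e_a\in W_{n+k^2+1}(g)$ for every $\delta>0$. So $g$ is $(n+k^2+1)$-full.
\end{proof}

\section{Measuring utility}\label{sec:measure}

\subsection{One plan can determine the utilities of all alternatives}

Proposition \ref{prp:reveal} provides one inequality at a time. Measurement requires several of them to hold at the same e-state. Lemma \ref{lem:overlap}(b) will impose all but one of these by means of choices below that e-state. The remaining inequality will be imposed from above.

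\begin{proposition}\label{prp:measure}
Let $\X$ be a finite non-tree and $k\ge3$. There is a constant, $C$, depending only on $k$, such that the following holds for every normalized $w$, every $\eps\in(0,1/4]$, and every $n\ge2\log\log(1/\eps)+C$. Some plan on $\X_n$ measures $w$ within $\eps$ at an outcome of one of the first $k-1$ rounds.
\end{proposition}

\begin{proof}
Choose $a^+$ and $a^-$ with $w_{a^+}=1$ and $w_{a^-}=0$, and let $M$ be the set of the other $k-2$ alternatives. Put $q=\lceil2/\eps\rceil$. Obtain $w'$ from $w$ by moving each $w_i$, for $i\in M$, by at most $1/q$ to a point of $\{1/q,\dots,(q-1)/q\}$. It suffices to measure $w'$ within $1/q$.

The first step is to specify the inequalities. Fix $a\in M$, put $\eta=1/(2kq^2)$, and define the comparisons
\begin{equation}
\begin{aligned}
\rho&=e_{a^+}-e_{a^-},&\Delta^i&=e_i-e_{a^-}-w'_i\rho\quad(i\in M),\\
f^a&=\Delta^a+\eta\rho,&f^i&=f^a-\Delta^i/(2q)\quad(i\in M\setminus\{a\}),\\
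h&=(k-1)\eta\rho-\textstyle\sum_{i\in M}f^i.
\end{aligned}
\end{equation}
Since $1/q\le w'_a\le1-1/q$, the set $G=\{f^i\mid i\in M\}$ is included in $D_a$. The entries of $h$ and of every $f^i$ are integer multiples of $\eta$, and are at most $k$ in absolute value. Each of these comparisons has the value $\eta$ at $w'$.

Suppose that all of them are positive at $v$. Then $\rho(v)>0$, and $0<f^i(v)<k\eta\rho(v)$ for all $i\in M$. Since $\Delta^a=f^a-\eta\rho$, and $\Delta^i=2q(f^a-f^i)$ for $i\ne a$, it follows that $|\Delta^i(v)|<\rho(v)/q$ for all $i\in M$. That is, $(v_i-v_{a^-})/\rho(v)$ differs from $w'_i$ by less than $1/q$. In particular it lies in $(0,1)$, so $a^+$ and $a^-$ are best and worst for $v$, and
\begin{equation}\label{eq:near}
\|\hat v-w'\|_\infty<1/q.
\end{equation}

The second step is to decompose $h$. Let $b_1,\dots,b_m$ be the alternatives at which $h$ has positive entries, so that $1\le m\le k-1$. By distributing each positive entry among the negative ones, in units of $\eta$, write $h=p^1+\dots+p^m$. Here $p^j\in D_{b_j}$ has entry $h_{b_j}$ at $b_j$, and has negative entries only where $h$ does. Put $h^j=p^1+\dots+p^j$.

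After division by $\eta$, all of the $h^j$ and $f^i$ have integer entries bounded by $2k^2q^2$. By proposition \ref{prp:reveal} and repeated use of lemma \ref{lem:overlap}(b), there is an integer $n_0\le2\log\log(1/\eps)+C'$ such that $G$ and every $-h^j$ are $n_0$-full, where $C'$ depends only on $k$. Let $n\ge n_0+k-1$.

The third step is to construct the plan. In $\X_n$, choose $\rt=y_0\supset y_1\supset\dots\supset y_m$, where $y_j$ is an outcome of round $j$. Let $S_j$ comprise the outcomes of round $j$ below $y_{j-1}$, other than $y_j$. Put
\[
u^j=e_{b_j}+\sum_{i=1}^me_{b_i}\quad(1\le j\le m),\qquad u^{m+1}=w'.
\]
Then $u^j\in K_{b_j}$ and $h^j(u^{j+1})>0$ for $1\le j\le m$. Choose $R>0$ so large that $h^j(u^j-Ru^{j+1})<0$ for all such $j$.

Give $R^j(u^j-Ru^{j+1})$ to $S_j$, and graft plans on $\X_{n-j}$ that reveal $-h^j$ at its members. Give $R^{m+1}w'$ to $y_m$, and graft a plan on $\X_{n-m}$ that reveals $G$ there. The vectors given below $y_{j-1}$ sum to $R^ju^j$. So the grafted plan, which is rational, chooses $b_j$ at $y_{j-1}$.

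Let $U$ be any valuation that rationalizes this plan. With $h^0=0$,
\begin{align*}
h^j(U(y_j))&=h^j(U(y_{j-1}))-\sum_{z\in S_j}h^j(U(z))\\
&\ge h^{j-1}(U(y_{j-1}))+p^j(U(y_{j-1}))\;>\;h^{j-1}(U(y_{j-1})).
\end{align*}
Therefore $h(U(y_m))>0$. Every $f^i$ is also positive at $U(y_m)$, because the plan grafted there reveals $G$. Thus \eqref{eq:near} holds for $v=U(y_m)$.
\end{proof}

The conclusion carries over to the structure of example \ref{ex:coins}, which is not divided into rounds.

\begin{corollary}
Let $k\ge3$ and $\eps\in(0,1/4]$. There is an $N\le C\log^4(1/\eps)$, where $C$ depends only on $k$, such that every normalized vector is measured within $\eps$, at some e-state, by some plan on the $N$-coin structure.
\end{corollary}

\begin{proof}
Apply proposition \ref{prp:measure} to the two-coin structure, with the least $n$ that it allows, and put $N=3^n-1$. The bound holds because $2\log3<4$. When the leaves of $\X_n$ are ordered lexicographically, its e-states are intervals, so they are e-states of the $N$-coin structure. Choose a rationalizing valuation for which every interval has a decisive value, and extend the plan accordingly. The extension is rational, and its identified sets at the original e-states are no larger than before.
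\end{proof}

\subsection{The order of the number of rounds is optimal}

\begin{proposition}\label{prp:lower}
Let $\X$ be a finite e-structure with $\lambda$ leaves, let $k\ge3$, and let $\eps\in(0,1/4]$. If a plan on $\X_n$ measures some vector within $\eps$ at some e-state, then
\[
n\ge\frac{\log\log(1/\eps)-2\log k}{2\log\lambda}.
\]
\end{proposition}

\begin{proof}
A valuation has $m=k\lambda^n$ coordinates. Those that rationalize the plan are the solutions of a system $BU>0$, where the entries of $B$ are in $\{-1,0,1\}$. By scaling, the polyhedron $BU\ge\mathbf1$ is non-empty. A minimal face of it is the solution set of a subsystem of the equations $BU=\mathbf1$ \citep[chapter 8]{Schrijver}. By Cramer's rule, it contains a valuation, $U$, all coordinates of which are at most $m!$ in absolute value.

Let $x$ be the e-state in question. Let $a$ be chosen there, let $b$ be a worst alternative for $U(x)$, and let $c$ be a third alternative. Add $1/2$ to $U(z)_c$ at one leaf $z\in x$. The new valuation still rationalizes the plan, and the maximum and minimum of $U(x)$ are unchanged. Their difference is at most $2\lambda^nm!$, so the normalized utility of $c$ has changed by at least $1/(4\lambda^nm!)$. That change is less than $2\eps$. Hence $1/\eps<8m\cdot m!\le2^{m^2}$, and $\log\log(1/\eps)\le2\log k+2n\log\lambda$.
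\end{proof}

\section{No monadic axiom characterizes rationality when an overlap recurs}\label{sec:axiom}

A plan can be regarded as a relational structure. Its elements are the e-states, it has the specificity relation, and, for each alternative, it has a unary predicate stating that the alternative is chosen. A \emph{monadic second-order} sentence about a plan may quantify over e-states and over sets of e-states. The immediate-dominance, partition-dominance, and bilateral-dominance conditions of \citet{BG} can all be so expressed. The first of them characterizes rationality on finite trees, by their proposition 2.

Call $\zeta$ \emph{rational on} $B\subseteq A$ iff some valuation satisfies $U(x)_{\zeta(x)}>U(x)_c$ whenever $\zeta(x)\in B$ and $c\in B\setminus\{\zeta(x)\}$.\footnote{Rationality on every two-element submenu already implies bilateral-dominance consistency, since a utility difference cannot have both a positive and a negative sum over the same set of leaves. It means that choices are explained by a separate additive comparison for each pair of alternatives, in the manner of the regret theory of \citet{LS}.}

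\begin{proposition}\label{prp:axiom}
Let $\X$ be a finite non-tree and $k\ge3$. For every monadic second-order sentence, there are an $n$ and plans $\zeta$ and $\zeta'$ on $\X_n$ such that
\begin{enumerate}
\item[(a)] the sentence has the same truth value for $\zeta$ as for $\zeta'$;
\item[(b)] $\zeta$ is SCEU rational;
\item[(c)] $\zeta'$ is rational on every proper subset of $A$, but is not SCEU rational.
\end{enumerate}
\end{proposition}

The reason is that a sentence can distinguish only finitely many kinds of grafted plan, while proposition \ref{prp:reveal} provides plans that reveal infinitely many different thresholds. Call two plans \emph{$p$-equivalent} iff they satisfy the same monadic second-order sentences of quantifier rank at most $p$. Two standard facts will be used \citep[chapter 7]{Libkin}. There are finitely many $p$-equivalence classes. Also, two structures are $p$-equivalent iff the duplicator wins the $p$-round monadic Ehrenfeucht--Fra\"iss\'e game on them.

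\begin{lemma}\label{lem:game}
If each of the plans grafted at the leaves of an e-structure is replaced by a $p$-equivalent plan, and the choices at the other e-states are retained, then the resulting plan is $p$-equivalent to the original one.
\end{lemma}

\begin{proof}
The duplicator copies moves outside the grafted parts and follows a winning strategy within each part, treating a set move separately in each. No e-state outside a part is below an e-state inside it. Whether an e-state inside is below one outside depends only on the latter and on the leaf of attachment. So the combined strategy wins.
\end{proof}

\begin{proof}[Proof of proposition \ref{prp:axiom}]
Fix distinct $a$, $b$, and $c$, and put
\[
f=e_b-\frac1{k-1}\sum_{d\ne b}e_d,\qquad\ell=e_a-e_c,\qquad f^t=f+t\ell.
\]
For $0\le t\le1/(k-1)$, $f^t$ is a non-zero member of $D_b$.

Begin with the first $k$ rounds. Choose vectors $v^z$ in the kernel of $f$, indexed by the leaves of $\X_k$, that sum to zero, span that kernel, and are such that the sum over each non-empty, proper set of leaves has pairwise distinct coordinates. A generic family with sum zero has these properties, because there are at least $k$ leaves and because $f$ is not a multiple of any $e_d-e_{d'}$. Let $L$ and $R$ be the sets of leaves where $\ell(v^z)$ is positive and negative, respectively. They partition the leaves, and
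\[
S=\sum_{z\in L}\ell(v^z)=-\sum_{z\in R}\ell(v^z)>0.
\]
Let $\tau$ be the plan on $\X_k$ that chooses $b$ at the root, and chooses the best alternative for $\sum_{z\in x}v^z$ at every other $x$. Let $O$ be the open set of valuations on $\X_k$ that make the choices of $\tau$ uniquely best at all e-states other than the root.

For each $d\ne b$, the vector $e_b+(k-1)e_d$ is in the kernel of $f$, so it equals $\sum_z\mu^d_zv^z$ for some real coefficients. Choose $\kappa>0$ so small that the weights $\omega^d_z=1+\kappa\mu^d_z$ are positive and that $(\omega^d_zv^z)_z\in O$, for all $d\ne b$. The sum $\sum_z\omega^d_zv^z=\kappa(e_b+(k-1)e_d)$ ranks $b$ strictly above every alternative except $d$.

Define $v^z(s)=v^z-s\,\ell(v^z)e_b$, so that
\begin{equation}\label{eq:sign}
f^t(v^z(s))=(t-s)\,\ell(v^z).
\end{equation}
By continuity, there is an $s_0\in(0,1/(k-1))$ such that the following holds for all choices of numbers $s_z\in[0,s_0]$, and for all $d\ne b$.
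\begin{equation}\label{eq:stable}
\parbox{.82\textwidth}{Both $(v^z(s_z))_z$ and $(\omega^d_zv^z(s_z))_z$ are in $O$, and the sum of the latter family ranks $b$ strictly above every alternative except $d$.}
\end{equation}
In particular, $v^z(s)\in K_{\tau(z)}$ for $s\in[0,s_0]$.

Let $p$ be the quantifier rank of the sentence, and let $T$ be the number of $p$-equivalence classes. Choose an integer $N>T^{|L|}$ and a rational $\eta>0$ with $3N\eta\le s_0$. Put $t_i=(3i-1)\eta$ for $1\le i\le N$. By \eqref{eq:sign}, $f^{t_i}$ is negative at $v^z(t_i+\eta)$ if $z\in L$, and at $v^z(t_i-\eta)$ if $z\in R$. By proposition \ref{prp:reveal}, for one sufficiently large $m$ and for all $z$ and $i$, there is a plan, $\zeta_{z,i}$, on $\X_m$ that reveals $-f^{t_i}$ and has the vector just specified in its identified set at the root. It chooses $\tau(z)$ at its root.

By the choice of $N$, there are $i<j$ such that $\zeta_{z,i}$ and $\zeta_{z,j}$ are $p$-equivalent for every $z\in L$. Define two plans on $\X_{k+m}$, both of which follow $\tau$ in the first $k$ rounds. Plan $\zeta'$ continues with $\zeta_{z,j}$ at every $z$. Plan $\zeta$ continues with $\zeta_{z,i}$ at $z\in L$, and with $\zeta_{z,j}$ at $z\in R$. Lemma \ref{lem:game} proves (a).

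The continuations of $\zeta$ can be rationalized with $U(z)=v^z(t_i+\eta)$ for $z\in L$ and $U(z)=v^z(t_j-\eta)$ for $z\in R$. By \eqref{eq:stable}, only the root remains to be checked. There $U(\rt)=(t_j-t_i-2\eta)Se_b$, which is in $K_b$ because $t_j-t_i\ge3\eta$. This proves (b).

A valuation that rationalized $\zeta'$ would satisfy $f^{t_j}(U(z))<0$ for every $z$, and hence $f^{t_j}(U(\rt))<0$. That is impossible, since $b$ is chosen at the root and $f^{t_j}\in D_b$. On the other hand, rationalize each continuation of $\zeta'$ with its specified vector at $z$. By \eqref{eq:stable}, every choice except the one at the root is then uniquely best. So $\zeta'$ is rational on $A\setminus\{b\}$. For $d\ne b$, multiply that valuation by $\omega^d_z$ below each $z$. By \eqref{eq:stable} again, the result shows that $\zeta'$ is rational on $A\setminus\{d\}$. This proves (c).
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

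\subsection{Antecedent research on rationalization and identification}

The closest antecedents are \citet{GP} and \citet{BG}, who characterize the existence of a rationalization by a consistency condition on plans. \citet{SY} study the related question of which reports along sequences of signals are compatible with Bayesian updating. \citet{BG2} consider overlapping evidence, and ask when choices can show whether an agent has conditioned soundly or heuristically. The agent here conditions on the event associated with an e-state, exactly as in \citet{BG}.

Utility has been recovered from choices under varying information when richer data are available. \citet{GO} and \citet{GS} take choices or rankings to be observed as functions of known probabilities. \citet{Lu} uses stochastic choice, and \citet{Whitmeyer} uses rankings of statistical experiments. In each case, numbers are among the observer's data. Here the data are a finite partial order and one choice at each of its elements.

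\subsection{Antecedent research on axiomatizability}

That numerical representability of finite structures can elude simple qualitative axioms is known from \citet{SS} and \citet{KPS}. Impossibility results for monadic logic have been proved by \citet{MNW} for matroid representability, and by \citet{TY} for belief revision. The replacement argument in section \ref{sec:axiom} is a standard method of that subject. What proposition \ref{prp:reveal} adds is that the method can be applied within the repetitions of any single non-tree, with a fixed menu.

\subsection{Two alternatives}

If $k=2$, then a valuation matters only through one utility difference, and there is no cardinal information to reveal. Rationalizations of successive rounds can be rescaled, from the root downward, so that their differences agree where the rounds meet. A plan on $\X_n$ is therefore rational iff its restriction to each one-round copy of $\X$ is rational. With three or more alternatives, a ratio of utility differences is passed from one round to the next, and it is this ratio that carries the arithmetic of lemma \ref{lem:three}.

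\subsection{What remains unidentified}

Probabilities are never identified. Any rational plan can be rationalized with any strictly positive prior on the leaves, by dividing a valuation by that prior. Nor does an overlap make every plan informative: a constant plan reveals only which alternative is best. Proposition \ref{prp:measure} concerns the conditional expected utilities at one e-state of a suitably chosen plan, and it does not assert that this e-state can be the root.

\end{document}
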